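\documentclass[10pt]{article}

\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Equilibria of Separable Gross Substitutes Fisher Markets with Production\\ from Polylogarithmically Many Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Fisher markets in which consumers have separable, concave, differentiable utilities with the weak gross substitutes property, and each producer picks a plan from a bounded polytope. We assume that all items can be supplied in positive amounts at once. Let $N$ be the size of the market, let $B$ bound its numerical data, and let $L=\log(NB/\epsilon)$. We compute an $\epsilon$-equilibrium by solving $O(L^4)$ linear programs with $O(NL)$ nonzero entries each. The earlier bounds on the number of rounds grow polynomially with $1/\epsilon$ or with the number of items.

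Linear programming is a special case of the problem, so the two have the same complexity up to factors polynomial in $L$. For arbitrary compact convex production sets, $O(L^3)$ convex programs suffice.
\end{abstract}

\section{Introduction}
Production has been part of equilibrium theory since the existence theorem of Arrow and Debreu \cite{AD54}. When budgets are fixed and utilities are homogeneous, an equilibrium solves the convex program of Eisenberg and Gale \cite{EG59,E61}. Such programs were extended to production by Jain, Vazirani and Ye \cite{JVY05}, by Jain and Varadarajan \cite{JV06}, and recently by Tao, Xing and Zheng \cite{TXZ}. Convex formulations are also known for some particular non-homogeneous utilities \cite{CYZ10}. In general, however, the Eisenberg--Gale program does not give an equilibrium without homogeneity; see \cite{GTV25}.

Auction algorithms need no homogeneity and rely on weak gross substitutability (WGS). They were developed for markets without production in \cite{GK04,GKV04,GHV}, and for producers with a single constraint in \cite{KMV07}. Shin and Kapoor \cite{SK} treat separable WGS utilities together with any number of linear production constraints. Their main theorem is an approximation scheme for this model. Each of its rounds solves the producers' linear programs, and the bound on the number of rounds grows polynomially with $1/\epsilon$ and with the total budget.

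Two other methods are close to our subject. Codenotti, McCune and Varadarajan \cite{CMV05} apply the ellipsoid method in price space, both to Fisher markets with monotone demand and to WGS consumers with positive production. Separable WGS utilities have monotone demand \cite{MP78}, so we do not regard polynomial solvability as new. However, the iteration bound of a cutting plane method is at least linear in the number of items, and each iteration consults every producer. Tao, Xing and Zheng \cite{TXZ} study proportional response with production, which solves one convex program per round. They obtain rates for CES utilities and convergence for gross substitutes utilities.

In this paper we show that polylogarithmically many linear programs of nearly linear size are enough for the model of \cite{SK}. The production polytopes must be bounded, but they may have inputs as well as outputs. Some plan must supply a positive amount of every item. The utilities are accessed only through their values and derivatives. With $N$, $B$ and $L=\log(NB/\epsilon)$ as defined in Section \ref{model}, we prove the following.
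\begin{itemize}
\item An $\epsilon$-equilibrium can be computed from $O(L^4)$ linear programs with $O(NL)$ nonzeros each, and $O(NL^5)$ further operations (Theorem \ref{main}).
\item Approximately solving a bounded feasible linear program reduces to one such market of linear size (Theorem \ref{converse}). A further speedup by more than a power of $L$ would therefore speed up linear programming.
\item If the production constraints are strictly feasible, a known solver gives randomized time $(Nd+d^{2.5})L^{O(1)}$, where $d$ counts consumers, items and constraints (Corollary \ref{time}).
\item For compact convex production sets, $O(L^3)$ convex programs suffice (Theorem \ref{convex}).
\end{itemize}
Our linear programs involve the whole market, so the algorithm is centralized and is not an auction. All results are for fixed budgets.

The algorithm solves Eisenberg--Gale programs and corrects their weights until every consumer spends her budget. The idea of correcting welfare weights is due to Negishi \cite{N60}. With logarithms of utilities it is Rutherford's sequential joint maximization \cite{R99}, whose convergence was studied in \cite{EFN96}. Our contribution is a global rate for non-homogeneous utilities: a damped correction is a contraction with factor $1-\Omega(1/L^2)$, whatever the production sets are. The proof uses the curvature of a utility along rays, the quantity that also underlies the criterion of \cite{MP78}. To pass from convex to linear programs we use local piecewise linear approximation, a classical idea \cite{M79,HS90}, and we prove the version that we need.

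Section \ref{model} defines the model. Section \ref{top} describes the algorithm and the states of the market, and Section \ref{procedures} gives the procedures that build the linear programs. Section \ref{invariances} proves what each procedure guarantees. Section \ref{analysis} establishes convergence and the theorems. The remaining pseudocode is in the Appendix.

\section{Production Model}\label{model}
Following \cite{SK}, we call the problem {\em MEP}. There are $n$ consumers, $q$ producers and $m$ divisible items. Item $j$ has a raw supply $a_j\ge0$. Prices are written $p=(p_1,\dots,p_m)$.

\paragraph{The program of consumer $i$}
Consumer $i$ has a budget $e_i>0$ and wants a nonempty set $M_i$ of items. She holds nothing outside $M_i$, and solves
\[
\mbox{maximize } \sum_{j\in M_i}u_{ij}(x_{ij})\quad\mbox{subject to}\quad p\cdot x_i\le e_i,\quad x_i\ge0 .
\]
Each $u_{ij}$ is concave and differentiable on $(0,\infty)$, with derivative $v_{ij}>0$. Values at $0$ are understood as limits. We assume that
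\begin{equation}\label{wgs}
t\,v_{ij}(t)\mbox{ is nondecreasing in } t .
\end{equation}
This is the form of the WGS property used in \cite{GKV04} and \cite[Lemma 2.1]{SK}.

\paragraph{The program of producer $s$}
Producer $s$ maximizes $p\cdot z_s$ over the polytope
\[
Z_s=\{z_s : A_sz_s\le K_s,\ \ \underline z_s\le z_s\le\overline z_s\}.
\]
A negative coordinate is an input. Both bounds are zero for an item that $s$ does not handle. Let $\ell$ be the total number of rows of the matrices $A_s$. Under the plans $z=(z_s)$, the supply of item $j$ is $S_j(z)=a_j+\sum_sz_{sj}$.

\paragraph{Size of an instance}
Let $d=n+m+\ell$. Let $N$ be the sum of $d$, $q$, $\sum_i|M_i|$, the number of pairs $(s,j)$ such that $s$ handles $j$, and the number of nonzeros in the matrices $A_s$. We are given an integer $B\ge2$ and make three assumptions.
\begin{enumerate}
\item[(A1)] The entries of $e$, $a$, $A_s$, $K_s$, $\underline z_s$, $\overline z_s$ are rationals whose numerators and denominators are at most $B$ in absolute value. Also $1/B\le v_{ij}(1)\le B$.
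\item[(A2)] There are plans $z^\circ_s\in Z_s$ with $S_j(z^\circ)\ge1/B$ for every $j$. They need not be known.
\item[(A3)] The numbers $u_{ij}(t)-u_{ij}(1)$ and $v_{ij}(t)$ can be evaluated to any requested additive precision.
\end{enumerate}
Throughout, $0<\epsilon\le1/4$ and $L=\lceil\log_2(NB/\epsilon)\rceil$.

\paragraph{$\epsilon$-equilibrium in the Production Model}
Prices $p>0$, bundles $x_i\ge0$ and plans $z_s\in Z_s$ form an {\em $\epsilon$-equilibrium} if the following hold.
\begin{enumerate}
\item[$I_1$] {\em Sold-out condition.} The unsold amounts $r_j=S_j(z)-\sum_{i\le n}x_{ij}$ are nonnegative and $p\cdot r\le\epsilon$. Moreover $r_j\le\epsilon$ for every item that some consumer wants.
\item[$I_2$] {\em Bang-per-buck condition.} For each $i$ there is $\alpha_i>0$ such that $v_{ij}(x_{ij})\le(1+\epsilon)\alpha_ip_j$ for all $j\in M_i$, and $v_{ij}(x_{ij})\ge\alpha_ip_j$ whenever $p_jx_{ij}>\epsilon e_i/m$.
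\item[$I_3$] {\em Opt-prod condition.} For each $s$, $p\cdot z_s\ge\max_{z'\in Z_s}p\cdot z'-\epsilon$.
\item[$I_4$] {\em Budget condition.} For each $i$, $(1-\epsilon)e_i\le p\cdot x_i\le e_i$.
\end{enumerate}
These follow the four conditions of \cite{SK}, with three differences. First, $I_3$ concerns the total profit of a producer, which is the form established in the analysis there. Second, the errors in $I_1$ and $I_3$ are additive. Accuracy $\epsilon^2/2$ changes $L$ by a constant factor, and it gives relative error $1+\epsilon$ for every wanted item with supply at least $\epsilon$ and every producer with optimal profit at least $\epsilon$. Third, negligible purchases are exempt from the lower bound in $I_2$, since an exact demand may be too small to write with $O(L)$ bits. The end of Section \ref{invariances} removes this exemption when $v_{ij}$ can be inverted exactly, as it is in \cite{SK}.

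\section{Weight Adjustment Algorithm for the Production Model}\label{top}
\subsection{Notations and Preliminaries}
Let $H$ be the least power of two with $H\ge NB$. Every supply $S_j(z)$ is at most $H$. Let $\eta$ be the largest power of two with $\eta\le\epsilon/(16H^5)$, and put
\[
\xi=\frac{\epsilon}{10},\qquad \delta=\frac{\eta}{16H^2},\qquad \Lambda=1+\log_2\frac H\delta=O(L).
\]

For each item $j$ we add a consumer $n+j$, the {\em clerk} of $j$. (Auxiliary consumers with small budgets are also used in \cite{CMV05}.) The clerk has budget $\eta$, wants only $j$, and has utility $u(t)=t$. We write $y_j$ for her holding. Unless stated otherwise, $i$ now ranges over clerks too. Thus $e_i\ge\eta$ and $\sum_ie_i\le H$.

We make every utility linear below $\delta$:
\[
\hat u_{ij}(t)=\begin{cases}t\,v_{ij}(\delta)&0<t\le\delta,\\ \delta v_{ij}(\delta)+u_{ij}(t)-u_{ij}(\delta)&t\ge\delta.\end{cases}
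\]
This function is positive, concave and differentiable. For a positive bundle $x_i$ define
\[
V_i(x_i)=\sum_{j\in M_i}\hat u_{ij}(x_{ij}),\qquad f_i=\ln V_i,\qquad \sigma_i(x_i)=x_i\cdot\nabla f_i(x_i),\qquad c_i=f_i-\sigma_i .
\]
We call $\sigma_i$ the {\em elasticity} of consumer $i$. It equals $1$ for a clerk. By the {\em box} we mean the set of bundles with $\delta\le x_{ij}\le H$ for all $j\in M_i$.

\begin{lemma}\label{basic}
The following hold on the box.
\begin{enumerate}
\item[(a)] $1/(BH)\le v_{ij}(x_{ij})\le B/\delta$, \ $x_{ij}v_{ij}(x_{ij})\le BH$, \ and $\delta/H\le V_i\le H^2/\delta$.
\item[(b)] $1/\Lambda\le\sigma_i\le1$.
\item[(c)] $V_i(tx_i)\ge V_i(x_i)\,(1+\sigma_i(x_i)\ln t)$ for all $t>0$.
\item[(d)] $V_i$, $f_i$, $\nabla f_i$ and $\sigma_i$ are bounded and Lipschitz, with constants $2^{O(L)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the indices. By concavity and (\ref{wgs}), $v(t)$ lies between $v(1)$ and $v(1)/t$. Also $\delta v(\delta)\le\hat u(t)\le tv(\delta)$ for $t\ge\delta$. These facts and $mB\le H$ give (a).

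For $\delta\le\theta\le t\le H$ we have $v(t)\le v(\theta)\le tv(t)/\theta$. Hence $\hat u(t)=\delta v(\delta)+\int_\delta^tv$ satisfies
\[
tv(t)\le\hat u(t)\le tv(t)\,(1+\ln(t/\delta))\le\Lambda\,tv(t).
\]
Summing over items gives (b).

The function $t\hat u'(t)$ is nondecreasing on $(0,\infty)$, so $\hat u$ is convex as a function of $\ln t$. Therefore $\hat u(tx)\ge\hat u(x)+x\hat u'(x)\ln t$. Summing gives (c).

For $\delta\le t<t'$ we have $0\le v(t)-v(t')\le v(t)(1-t/t')\le(B/\delta^2)(t'-t)$. Together with (a), this gives (d).
\end{proof}

The feasible set is
\[
\F=\Big\{(x,z):\ z_s\in Z_s,\quad x_{ij}\ge\delta\ \ (j\in M_i),\quad \sum_ix_{ij}\le S_j(z)\Big\}.
\]
It is compact and convex, and its bundles lie in the box. Let $x^\circ$ give $1/(2B)$ to each clerk, and $\delta$ of each wanted item to every other consumer. Then $(x^\circ,z^\circ)\in\F$ by (A2). For weights $w>0$ we consider
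\[
EG(w):\qquad\mbox{maximize } F_w(x)=\sum_iw_if_i(x_i)\quad\mbox{over }(x,z)\in\F .
\]
The {\em gap} of a point of $\F$ is the optimal value minus its value.

\subsection{Algorithm Overview}
If consumer $i$ paid for each item the corresponding partial derivative of $F_w$, she would spend $w_i\sigma_i(x_i)$. We therefore look for weights such that $w_i\sigma_i=e_i$ at the optimum of $EG(w)$. By Lemma \ref{basic}(b), such weights lie between $e_i$ and $\Lambda e_i$. We write
\[
w_i=e_i\exp(\omega_i),\qquad\omega\in\Omega=[0,\ln\Lambda]^{n+m}.
\]
Procedure {\em allocate} solves $EG(w)$ up to a gap $\tau$. Procedure {\em adjust\_weights} lowers the weight of a consumer who overspends and raises the weight of one who underspends. At the end, {\em set\_prices} reads the prices from the holdings of the clerks, and these holdings are left unsold.

\begin{algorithm}[!h]
\caption{algorithm\_main}
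\begin{algorithmic}[1]
\STATE $\omega:=0$; \ $(x,z):=$ {\em allocate}$(\omega)$
\FOR{$t=1,\dots,T$}
\STATE $\omega:=$ {\em adjust\_weights}$(\omega,x)$
\STATE $(x,z):=$ {\em allocate}$(\omega)$
\ENDFOR
\STATE {\em set\_prices}: $p_j:=\eta/((1+4\xi)y_j)$ for all $j$
\STATE return $p$, $z$ and $x_1,\dots,x_n$
\end{algorithmic}
\end{algorithm}

\paragraph{Choosing $\tau$ and $T$}
We take $\tau=2^{-CL}$ and $T=C\Lambda^2L$, where the integer $C$ is a sufficiently large absolute constant. The parameters defined so far and the constants of Lemma \ref{basic} do not depend on $C$.

\subsection{States of the market and their transitions}
The state after round $t$ is $(\omega(t),x(t),z(t))$. Let $\mathrm{clip}$ denote projection onto $[0,\ln\Lambda]$. Procedure adjust\_weights returns a point $\omega(t+1)\in\Omega$ whose $i$-th coordinate is within $\tau$ of
\begin{equation}\label{update}
\mathrm{clip}\Big(\omega_i(t)-\gamma\big[\exp(\omega_i(t))\,\sigma_i(x_i(t))-1\big]\Big),\qquad\gamma=\frac1{72\Lambda}.
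\end{equation}
The tolerance allows rounding to $O(L)$ bits. For a clerk, (\ref{update}) sends $0$ to $0$, and we keep her weight exactly $\eta$.

\section{Other procedures in the algorithm}\label{procedures}
Let $G=2\Lambda H^2/\delta$, and let $h$ be the largest power of two with $h\le\tau/(52N^2G^2)$.

\begin{enumerate}
\item surrogate$(\varphi,[t^-,t^+],t_0)$: Here $\varphi$ is concave on an interval that contains $t_0$ and whose endpoints are multiples of $h$. Choose a multiple $\bar t$ of $h$ in the interval with $|\bar t-t_0|\le h$. Cut the interval at $\bar t$ and at those points $\bar t\pm2^kh$, $k=0,1,\dots$, that lie in it. For the $k$-th piece create a variable $\theta_k$ between $0$ and the length of the piece. Return two affine expressions,
\[
\mbox{the {\em argument} }\ t^-+\sum_k\theta_k\qquad\mbox{and the {\em value} }\ \varphi_0+\sum_k\varphi_k\theta_k .
\]
Here $\varphi_0$ approximates $\varphi(t^-)$, and $\varphi_k$ approximates the slope of the chord of $\varphi$ over piece $k\ge1$. Each is a multiple of $h$, and is below the true number by at most $2h$.

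\item refine$(w,x)$: For $j\in M_i$, let $x'_{ij}$ and $\mu_{ij}$ be the argument and value of surrogate$(\hat u_{ij},[\delta,H],x_{ij})$. Let $t_i$ and $\nu_i$ be those of surrogate$(w_i\ln,[\delta/(2H),H^2/\delta],V_i(x_i))$. Form the linear program
\begin{equation}\label{lp}
\mbox{maximize }\sum_i\nu_i\quad\mbox{subject to}\quad t_i\le\sum_{j\in M_i}\mu_{ij},\qquad\sum_ix'_{ij}\le S_j(z'),\qquad z'_s\in Z_s .
\end{equation}
Find a feasible solution within $h$ of the optimum, and return its $(x',z')$.

\item allocate$(\omega)$: Start from $x^\circ$ and apply refine $T'$ times, where $T'=\lceil\log_2(2\Lambda H\ln(H^3/\delta^2)/\tau)\rceil$. Since refine does not use the current plans, $z^\circ$ is not needed.
\end{enumerate}

We have $T'=O(L)$, and each surrogate has $O(L)$ pieces. So (\ref{lp}) has $O(NL)$ variables and nonzeros, with $O(L)$ bits per entry. All its variables are bounded, and it has at most $2d$ constraints besides the bounds.

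\section{Invariances}\label{invariances}
\subsection{Procedure allocate}
A surrogate is inaccurate far from its center. The next lemma shows that it still captures half the gain of any move.

\begin{lemma}\label{surrogate}
Suppose $\varphi$ is concave and $G$-Lipschitz on $[t^-,t^+]$, and $t^+-t^-\le G$.
\begin{enumerate}
\item[(a)] For every choice of $\theta$, the value is at most $\varphi$ of the argument.
\item[(b)] For all $t,t'\in[t^-,t^+]$ there is a choice of $\theta$ with argument $t'$ and value at least
\[
\frac{\varphi(t_0)+\varphi(t)}2-G\Big|t'-\frac{t_0+t}2\Big|-6Gh .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde\varphi$ interpolate $\varphi$ linearly on each piece. It is concave, $G$-Lipschitz and at most $\varphi$. With exact coefficients and a given argument $t'$, filling the pieces from left to right maximizes the value and yields $\tilde\varphi(t')$. Rounding lowers a value by an amount between $0$ and $2h(1+G)\le4Gh$. This proves (a).

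For (b), we claim that
\[
\tilde\varphi\Big(\frac{\bar t+t}2\Big)\ge\frac{\varphi(\bar t)+\varphi(t)}2-Gh .
\]
If $|t-\bar t|<h$, this follows from the Lipschitz bounds and $\tilde\varphi(\bar t)=\varphi(\bar t)$. Otherwise take the largest $k$ with $2^kh\le|t-\bar t|$. The cut point at distance $2^kh$ from $\bar t$ toward $t$ lies between the midpoint and $t$. At this point and at $\bar t$, the function $\tilde\varphi$ equals $\varphi$, so it is on or above the chord of $\varphi$ from $\bar t$ to $t$. By concavity the same holds at the midpoint, which proves the claim.

Replacing $\bar t$ by $t_0$ on both sides costs at most $Gh$. Moving from the midpoint to $t'$ and rounding gives (b).
\end{proof}

\begin{lemma}\label{allocate}
For $\omega\in\Omega$, every linear program formed by allocate is feasible, and the result is a point of $\F$ with gap at most $\tau$.
\end{lemma}
\begin{proof}
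By Lemma \ref{basic}(a) and $w_i\le\Lambda H$, Lemma \ref{surrogate} applies to all surrogates in refine. Every feasible solution of (\ref{lp}) has $(x',z')\in\F$. By part (a) it also has $t_i\le V_i(x'_i)$, and hence $\sum_i\nu_i\le F_w(x')$.

Let $(x,z)\in\F$ be the current point and let $(x^*,z^*)$ be optimal. Take $(x',z')$ to be their midpoint. By part (b) we can fill the pieces so that
\[
\sum_j\mu_{ij}\ \ge\ t_i:=\frac{V_i(x_i)+V_i(x_i^*)}2-6mGh .
\]
This $t_i$ lies in its interval, because $6mGh\le\delta/(2H)$. Applying part (b) to $w_i\ln$, we can arrange that
\[
\nu_i\ge\frac{w_if_i(x_i)+w_if_i(x_i^*)}2-12mG^2h .
\]
So (\ref{lp}) is feasible, and refine returns a point of value at least $(F_w(x)+F_w(x^*))/2-13N^2G^2h$. The new gap is thus at most half the old gap plus $\tau/4$. The initial gap is at most $\Lambda H\ln(H^3/\delta^2)$, so after $T'$ steps the gap is at most $\tau/2+\tau/2$.
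\end{proof}

\subsection{Procedure adjust\_weights}
An optimal allocation of $EG(w)$ need not be unique. We show that its elasticities are unique, and we control how they move with $w$. For two bundles of consumer $i$ let
\[
D_i(x_i',x_i)=f_i(x_i)+\nabla f_i(x_i)\cdot(x_i'-x_i)-f_i(x_i')\ \ge0 .
\]

\begin{lemma}\label{twopoint}
If $x_i,x_i'$ lie in the box and $D=D_i(x_i',x_i)\le1/(100\Lambda)$, then
\[
(f_i(x_i')-f_i(x_i))^2\le3D\qquad\mbox{and}\qquad(c_i(x_i')-c_i(x_i))^2\le6\,\sigma_i(x_i')\,D .
\]
\end{lemma}
\begin{proof}
We drop the index $i$. Let $\phi=f(x')-f(x)$. Concavity of $V$ gives $\exp(\phi)\le1+\nabla f(x)\cdot(x'-x)$, that is, $D\ge\exp(\phi)-1-\phi$. The right side exceeds $1/3$ for $|\phi|>1$ and is at least $\phi^2/3$ for $|\phi|\le1$. This proves the first inequality.

Let $\sigma'=\sigma(x')$, $\Delta=c(x)-c(x')$ and $|r|\le1/10$. By Lemma \ref{basic}(c) and the concavity of $f$,
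\[
f(x')+\ln\big(1+\sigma'\ln(1+r)\big)\ \le\ f((1+r)x')\ \le\ c(x)+(1+r)\,\nabla f(x)\cdot x' .
\]
Substituting $\nabla f(x)\cdot x'=D+f(x')-c(x)$ and $f(x')-c(x)=\sigma'-\Delta$ gives
\[
(1+r)D\ \ge\ r\Delta-\Big[\sigma'r-\ln\big(1+\sigma'\ln(1+r)\big)\Big].
\]
With $\theta=\sigma'\ln(1+r)$, the bracket equals $\sigma'(r-\ln(1+r))+(\theta-\ln(1+\theta))$. We have $t-\ln(1+t)\le0.55t^2$ for $|t|\le1/8$, and $|\theta|\le1.06\,\sigma'|r|$. Since $\sigma'\le1$, the bracket is at most $1.2\,\sigma'r^2$. Therefore
\[
1.1\,D\ge r\Delta-1.2\,\sigma'r^2\qquad\mbox{for all }|r|\le1/10 .
\]
If $|\Delta|>0.24\,\sigma'$, then $r=\pm1/10$ gives $D>\sigma'/100\ge1/(100\Lambda)$, contrary to the hypothesis. So $r=\Delta/(2.4\,\sigma')$ is admissible, and it gives $\Delta^2\le5.28\,\sigma'D$.
\end{proof}

If $(x,z)$ is optimal for $EG(w)$, then $\nabla F_w(x)\cdot(x'-x)\le0$ for every $(x',z')\in\F$. Hence
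\begin{equation}\label{growth}
F_w(x)-F_w(x')\ \ge\ \sum_iw_iD_i(x_i',x_i).
\end{equation}
By (\ref{growth}) and Lemma \ref{twopoint}, all optimal points have the same $f_i$, $c_i$ and $\sigma_i$. We denote these values by $f_i[\omega]$, $c_i[\omega]$ and $\sigma_i[\omega]$. Similarly, a point $x'$ with gap at most $\tau$ has $D_i\le\tau/\eta\le1/(100\Lambda)$ when $C$ is large. Since $\sigma_i=f_i-c_i$ and $\sqrt3+\sqrt6<5$, it satisfies
\begin{equation}\label{stable}
|\sigma_i(x'_i)-\sigma_i[\omega]|\le5\sqrt{\tau/\eta}.
\end{equation}

Let $\beta_i(\omega)=\exp(\omega_i)\,\sigma_i[\omega]$ be the ratio of spending to budget. We use the inner product $\langle\omega,\omega'\rangle=\sum_ie_i\omega_i\omega'_i$ and its norm $\|\cdot\|$. The following lemma is the main estimate of the paper.

\begin{lemma}\label{key}
The map $\beta$ is Lipschitz on $\Omega$. Let $\omega$ move at constant speed along a segment in $\Omega$, and let dots denote derivatives. Then almost everywhere on the segment
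\[
\langle\dot\omega,\dot\beta\rangle\ge\frac{\|\dot\omega\|^2}{16\Lambda}\qquad\mbox{and}\qquad\langle\dot\omega,\dot\beta\rangle\ge\frac{\|\dot\beta\|^2}{72\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $x,x'$ be optimal for $\omega,\omega'$. Write $\Delta w_i$, $\Delta f_i$, $\Delta c_i$ for the changes from $\omega$ to $\omega'$. Adding (\ref{growth}) for the two weight vectors gives
\[
\sum_i\Delta w_i\,\Delta f_i\ \ge\ \sum_i\big(w_iD_i(x_i',x_i)+w_i'D_i(x_i,x_i')\big).
\]
The $f_i$ are bounded and the weights are at least $\eta$. So all $D_i$ on the right are at most $1/(100\Lambda)$ once $\|\omega'-\omega\|$ is below a fixed positive number. Lemma \ref{twopoint} then yields
\begin{equation}\label{finite}
\sum_i\Delta w_i\,\Delta f_i\ge\sum_i\frac{w_i+w_i'}3(\Delta f_i)^2,\qquad
\sum_i\Delta w_i\,\Delta f_i\ge\sum_i\Big(\frac{w_i}{6\sigma_i[\omega']}+\frac{w_i'}{6\sigma_i[\omega]}\Big)(\Delta c_i)^2 .
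\end{equation}
By Cauchy--Schwarz, the first inequality shows that the $f_i[\omega]$ are Lipschitz. The second then shows the same for the $c_i[\omega]$. Hence $\sigma_i[\omega]$ and $\beta$ are Lipschitz, and all these functions are differentiable almost everywhere on the segment.

At such a point put
\[
Q=\sum_iw_i\dot\omega_i\dot f_i,\qquad\lambda_i=\sqrt{\sigma_i}\,\dot\omega_i,\qquad\chi_i=\dot c_i/\sqrt{\sigma_i}.
\]
Passing to the limit in (\ref{finite}) gives
\begin{equation}\label{limit}
Q\ge\frac23\sum_iw_i\dot f_i^2,\qquad Q\ge\frac13\sum_iw_i\chi_i^2 .
\end{equation}
From $e_i\beta_i=w_i(f_i-c_i)$ we get $e_i\dot\beta_i=w_i(\sigma_i\dot\omega_i+\dot f_i-\dot c_i)$. Thus $P=\langle\dot\omega,\dot\beta\rangle$ satisfies
\begin{equation}\label{P}
P=Q+\sum_iw_i(\lambda_i^2-\lambda_i\chi_i)\ \ge\ \sum_iw_i\Big(\lambda_i^2-\lambda_i\chi_i+\frac{\chi_i^2}3\Big)\ \ge\ \frac1{16}\sum_iw_i(\lambda_i^2+\chi_i^2).
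\end{equation}
The last step holds because $(1-\frac1{16})(\frac13-\frac1{16})\ge\frac14$. Since $w_i\sigma_i\ge e_i/\Lambda$, the first claim follows.

Next, $\lambda_i^2-\lambda_i\chi_i\ge-\chi_i^2/4$, so (\ref{P}) gives $Q\le P+\frac14\sum_iw_i\chi_i^2\le5P$. By (\ref{limit}), $\sum_iw_i\dot f_i^2\le8P$. Using $w_i\le\Lambda e_i$ and $\sigma_i\le1$, we conclude that
\[
\|\dot\beta\|^2=\sum_i\frac{w_i^2}{e_i}\big(\sqrt{\sigma_i}\lambda_i+\dot f_i-\sqrt{\sigma_i}\chi_i\big)^2\le3\Lambda\sum_iw_i(\lambda_i^2+\chi_i^2+\dot f_i^2)\le72\Lambda P .\qedhere
\]
\end{proof}

\subsection{Procedure set\_prices}
\begin{lemma}\label{prices}
Let $\omega\in\Omega$ give weight $\eta$ to every clerk. Suppose $(x,z)\in\F$ has gap at most $\tau$, and $b_i=w_i\sigma_i(x_i)$ satisfies $|b_i-e_i|\le\xi e_i$ for all $i$. Then set\_prices yields an $\epsilon$-equilibrium of the original market.
\end{lemma}
\begin{proof}
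Let $g=\nabla F_w(x)$. Then $g_{ij}=w_iv_{ij}(x_{ij})/V_i(x_i)>0$ and $g_i\cdot x_i=b_i$. For the clerk of $j$, this derivative is $\pi_j=\eta/y_j$. The output prices are $p=\pi/(1+4\xi)$.

By Lemma \ref{basic}(d) there is $\Gamma=2^{O(L)}$, independent of $C$, such that
\[
\tau\ \ge\ F_w(x+\theta(x'-x))-F_w(x)\ \ge\ \theta\,g\cdot(x'-x)-\Gamma\theta^2
\]
for all $(x',z')\in\F$ and $\theta\in[0,1]$. Take $\theta=\sqrt\tau$. For $C$ large we obtain
\begin{equation}\label{fw}
g\cdot(x'-x)\le\kappa:=\xi\eta\delta/H\qquad\mbox{for all }(x',z')\in\F .
\end{equation}

With $x'=x^\circ$, this gives $\sum_j\pi_j/(2B)\le\sum_ib_i+\kappa\le3H$. Together with $y_j\le H$ and the choice of parameters, it follows that
\begin{equation}\label{bounds}
\sum_j\pi_j\le6BH,\qquad y_j\ge2\delta,\qquad\pi_j\ge\frac\eta H,\qquad2\delta\sum_j\pi_j\le\eta\le\frac{\xi e_i}m\quad(i\le n).
\end{equation}
In the rest of the proof $i\le n$.

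\smallskip\noindent{\bf Ensuring the bang-per-buck condition $I_2$.}
The clerk of $j\in M_i$ can pass $\delta$ units to consumer $i$ without leaving $\F$. If $x_{ij}\ge2\delta$, the reverse transfer is feasible too. Since $\kappa/\delta\le\xi\pi_j$, (\ref{fw}) gives
\begin{equation}\label{bpb}
g_{ij}\le(1+\xi)\pi_j,\qquad\mbox{and}\qquad g_{ij}\ge(1-\xi)\pi_j\ \mbox{ if }x_{ij}\ge2\delta .
\end{equation}
By (\ref{bounds}), a holding below $2\delta$ costs at most $\xi e_i/m$. As $(1+\xi)/(1-\xi)\le1+3\xi$, condition $I_2$ holds with $\alpha_i=(1-\xi)(1+4\xi)V_i(x_i)/w_i$.

\smallskip\noindent{\bf Ensuring the budget condition $I_4$.}
By (\ref{bounds}) and (\ref{bpb}),
\[
(1-2\xi)e_i\le\frac{b_i}{1+\xi}\le\pi\cdot x_i\le\frac{b_i}{1-\xi}+2\delta\sum_j\pi_j\le(1+4\xi)e_i .
\]
Hence $(1-6\xi)e_i\le p\cdot x_i\le e_i$.

\smallskip\noindent{\bf Ensuring the sold-out condition $I_1$.}
We have $r_j\ge y_j>0$. Raising every $y_j$ to $r_j$ is feasible, so $\sum_j\pi_j(r_j-y_j)\le\kappa\le\eta$. Hence $\pi_jr_j\le2\eta$ for each $j$, and $p\cdot r\le(m+1)\eta\le\epsilon/4$. If $j\in M_i$, then (\ref{bpb}) and Lemma \ref{basic}(a) give
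\[
\pi_j\ge\frac{b_i\,v_{ij}(x_{ij})}{(1+\xi)\sum_kx_{ik}v_{ik}(x_{ik})}\ge\frac1{2mB^3H^2}\ge\frac1{2H^5}.
\]
Therefore $r_j\le4\eta H^5\le\epsilon/4$.

\smallskip\noindent{\bf Ensuring the opt-prod condition $I_3$.}
Let $z'\in Z_s$. Add the vector $\frac\delta{2B}(z'-z_s)$ both to $z_s$ and to the holdings $y$ of the clerks. Its coordinates are at most $\delta$ in absolute value and $y_j\ge2\delta$, so the new point is in $\F$. By (\ref{fw}), $\pi\cdot(z'-z_s)\le2B\kappa/\delta\le\epsilon$. The same bound holds for $p$.
\end{proof}

Suppose that equations $v_{ij}(t)=\alpha_ip_j$ can be solved exactly. Then we may lower every holding with $v_{ij}(x_{ij})<\alpha_ip_j$ until equality holds or the holding is zero. By (\ref{bpb}), these holdings are below $2\delta$. By (\ref{bounds}), each consumer spends at most $\xi e_i$ less, each $r_j$ grows by at most $\eta$, and $p\cdot r$ grows by at most $n\eta$. All four conditions are preserved, and the lower bound in $I_2$ now holds whenever $x_{ij}>0$.

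\section{Analysis of the algorithm}\label{analysis}
\subsection{Convergence}
The exact form of (\ref{update}) is the map $\Psi:\Omega\to\Omega$ with $\Psi_i(\omega)=\mathrm{clip}(\omega_i-\gamma(\beta_i(\omega)-1))$.

\begin{lemma}\label{contract}
$\Psi$ is a contraction in $\|\cdot\|$ with factor $\rho=1-(48\Lambda)^{-2}$. Its fixed point $\omega^*$ satisfies $\beta_i(\omega^*)=1$ for all $i$.
\end{lemma}
\begin{proof}
Along a segment, Lemma \ref{key} gives, almost everywhere,
\[
\|\dot\omega-\gamma\dot\beta\|^2=\|\dot\omega\|^2-2\gamma\langle\dot\omega,\dot\beta\rangle+\gamma^2\|\dot\beta\|^2\le\|\dot\omega\|^2-\gamma\langle\dot\omega,\dot\beta\rangle\le\Big(1-\frac1{1152\Lambda^2}\Big)\|\dot\omega\|^2\le\rho^2\|\dot\omega\|^2 .
\]
By integration, the map $\omega\mapsto\omega-\gamma\beta(\omega)$ is $\rho$-Lipschitz. Clipping acts on each coordinate separately and does not increase distances. So $\Psi$ is a contraction.

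If $\beta_i(\omega^*)>1$, the fixed point equation forces $\omega_i^*=0$. Then $\beta_i=\sigma_i\le1$, a contradiction. If $\beta_i(\omega^*)<1$, it forces $\omega_i^*=\ln\Lambda$. Then $\beta_i=\Lambda\sigma_i\ge1$, again a contradiction.
\end{proof}

\begin{lemma}\label{final}
The final state satisfies $|w_i\sigma_i(x_i(T))-e_i|\le\xi e_i$ for all $i$.
\end{lemma}
\begin{proof}
Note that $\sqrt\eta\,\|\cdot\|_\infty\le\|\cdot\|\le\sqrt H\,\|\cdot\|_\infty$. Each $x(t)$ has gap at most $\tau$. By (\ref{stable}), each coordinate of $\omega(t+1)$ differs from that of $\Psi(\omega(t))$ by at most $5\gamma\Lambda\sqrt{\tau/\eta}+\tau\le\sqrt{\tau/\eta}$. Lemma \ref{contract} therefore gives
\[
\|\omega(T)-\omega^*\|\le\sqrt H\Big(\rho^T\ln\Lambda+(48\Lambda)^2\sqrt{\tau/\eta}\Big).
\]
By the second inequality of Lemma \ref{key} and Cauchy--Schwarz, $\beta$ is $72\Lambda$-Lipschitz. Using (\ref{stable}) once more,
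\[
\Big|\frac{w_i\sigma_i(x_i(T))}{e_i}-1\Big|\le72\Lambda\sqrt{H/\eta}\,\Big(\rho^T\ln\Lambda+(48\Lambda)^2\sqrt{\tau/\eta}\Big)+5\Lambda\sqrt{\tau/\eta}.
\]
Here $\rho^T\le\exp(-CL/48^2)$ and $\tau=2^{-CL}$. The numbers $H$, $\Lambda$, $1/\eta$ and $1/\xi$ are $2^{O(L)}$ and do not depend on $C$. So the right side is at most $\xi$ for a large absolute constant $C$.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{main}
For every instance of MEP satisfying (\ref{wgs}) and (A1)--(A3), algorithm\_main returns an $\epsilon$-equilibrium after $O(L^4)$ calls to a linear programming solver. Each program is feasible and has $O(NL)$ bounded variables, at most $2d$ other constraints, and $O(NL)$ nonzeros of $O(L)$ bits. The solver need only return a feasible solution within $h=2^{-O(L)}$ of the optimum. The remaining work is $O(NL^5)$ arithmetic operations and evaluations of $u_{ij}$, $v_{ij}$, $\ln$ and $\exp$ to $O(L)$ bits.
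\end{theorem}
\begin{proof}
Correctness follows from Lemmas \ref{allocate}, \ref{final} and \ref{prices}. There are $(T+1)T'=O(L^4)$ programs, and their size was bounded in Section \ref{procedures}. Each is built from $O(NL)$ evaluations. Every piece has length at least $h$, so $O(L)$ bits suffice for its slope. By Lemma \ref{basic}(d), the leading $O(L)$ bits of a solution suffice to place the next centers and to evaluate (\ref{update}).
\end{proof}

Only the implementation of allocate uses that the production sets are polytopes. This gives the following extension.

\begin{theorem}\label{convex}
Let the $Z_s$ be compact convex subsets of $[-B,B]^m$, keep the other assumptions, and take $N=n+m+q+\sum_i|M_i|$. Then an $\epsilon$-equilibrium is obtained from $O(L^3)$ calls to a procedure that returns a feasible point of $EG(w)$ with gap at most $\tau=2^{-O(L)}$.
\end{theorem}
\begin{proof}
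Use the given procedure as allocate. It is called $T+1=O(L^3)$ times, and the proofs of Lemmas \ref{twopoint}--\ref{prices}, \ref{contract} and \ref{final} are unchanged.
\end{proof}

For an explicit running time we use the following result of van den Brand et al.\ \cite[Theorem 1.1]{B21}. Consider a feasible linear program with $k$ bounded variables and $k'$ equations. Let $W$ bound the absolute values of its entries and the ratio of the longest to the shortest range of a variable. For $\zeta>0$, a randomized algorithm with running time $\tilde O((kk'+k'^{2.5})\log(W/\zeta))$ finds, with high probability, a point that obeys the bounds, violates each equation by at most $\zeta$, and has value at most $\zeta$ worse than the optimum.

\begin{corollary}\label{time}
In the setting of Theorem \ref{main}, suppose that the plans $z^\circ$ of (A2) satisfy every row of $A_sz_s\le K_s$ with slack at least $1/B$. Then an $\epsilon$-equilibrium can be found, with probability at least $1-\epsilon$, in $(Nd+d^{2.5})L^{O(1)}$ arithmetic operations and evaluations.
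\end{corollary}
\begin{proof}
In (\ref{lp}), set all surrogate variables to zero and $z'=z^\circ$. This point obeys the bounds and has slack at least $\zeta_0=\delta/(4H)$ in every other constraint. Let $R=2^{O(L)}$, $R\ge1$, bound the variation of the objective within the bounds. Tighten every constraint by $\zeta=\zeta_0h/(2R)$. Mixing an optimal solution with the point above, with weight $\zeta/\zeta_0$ on the latter, shows that the tightened program is feasible and loses at most $h/2$.

Remove fixed variables and add bounded slack variables. Then $W=2^{O(L)}$. Run the algorithm of \cite{B21} with accuracy $\zeta\le h/2$. When it succeeds, its output is feasible for (\ref{lp}) and within $h$ of the optimum. Repeating each call $O(L)$ times and keeping the best feasible output makes the total failure probability at most $2^{-L}\le\epsilon$.
\end{proof}

The reduction also preserves structure. Each surrogate variable occurs in at most two constraints of (\ref{lp}). If every producer has a single constraint, as in \cite{KMV07}, the same is true of each $z'_{sj}$. The programs then have at most two nonzeros per column; see \cite{JLSZ} for recent algorithms for two-sparse problems.

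Finally we show that the cost of linear programming cannot be avoided.

\begin{theorem}\label{converse}
Let $\max\{c\cdot y: Ay\le K,\ y\in[-B,B]^k\}$ be a feasible linear program with integer entries bounded by $B$. In linear time one can build an instance of MEP with one linear consumer and one producer, satisfying (A1)--(A3) with a bound polynomial in $kB$, whose $\epsilon$-equilibria all yield feasible solutions within $12kB^3\epsilon$ of the optimum.
\end{theorem}
\begin{proof}
Let $R=kB^2$. The items are $0,\dots,k$, each with raw supply $R+1$. A plan is a vector $(z_0,y)$ with $y$ feasible, $|z_0|\le R$ and $z_0\le c\cdot y$. The consumer has budget $1$ and wants only item $0$. Every plan has $1\le S_j\le3R$ for all $j$.

In an $\epsilon$-equilibrium $r_j\ge1$ for $j\ge1$, so $I_1$ gives $\sum_{j\ge1}p_j\le\epsilon$. By $I_4$, $p_0\ge(1-\epsilon)/(3R)\ge1/(4R)$. Let $y^*$ be optimal. Condition $I_3$ for the alternative plan $(c\cdot y^*,y^*)$ gives $p_0(c\cdot y^*-z_0)\le\epsilon+2B\epsilon$. Hence $c\cdot y\ge z_0\ge c\cdot y^*-12BR\epsilon$.
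\end{proof}

\section{Conclusion}
For Fisher markets with separable WGS utilities and bounded polyhedral production, under (A1)--(A3), approximating an equilibrium costs the same as linear programming up to factors polynomial in $L$. The WGS property enters twice. It confines the weights to a range of ratio $O(L)$, and it limits how far the elasticities can move when the weights change. We leave open whether a similar reduction exists for non-separable WGS utilities, or when incomes depend on prices.

\appendix
\section{Appendix - Algorithm}

\begin{algorithm}[!h]
\caption{allocate($\omega$)}
\begin{algorithmic}[1]
\STATE $x:=x^\circ$; \ let $w_i$ stand for $e_i\exp(\omega_i)$
\FOR{$k=1,\dots,T'$}
\STATE $\forall i,\ j\in M_i$: $(x'_{ij},\mu_{ij}):=$ surrogate$(\hat u_{ij},[\delta,H],x_{ij})$
\STATE $\forall i$: $(t_i,\nu_i):=$ surrogate$(w_i\ln,[\delta/(2H),H^2/\delta],V_i(x_i))$
\STATE solve (\ref{lp}) to within $h$, and set $(x,z):=(x',z')$
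\ENDFOR
\STATE return $(x,z)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!h]
\caption{adjust\_weights($\omega,x$)}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,n$}
\STATE $\sigma_i:=\sum_{j\in M_i}x_{ij}v_{ij}(x_{ij})/V_i(x_i)$
\STATE $\omega_i:=\mathrm{clip}\big(\omega_i-\gamma(\exp(\omega_i)\sigma_i-1)\big)$, computed to within $\tau$ and kept in $[0,\ln\Lambda]$
\ENDFOR
\STATE return $\omega$
\end{algorithmic}
\end{algorithm}

\end{document}
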